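# How Far Can You Go and Still Come Back? The Optimal Projection Dimension for Learning Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharan, Tai, Bailis and Valiant proposed to learn a sparse classifier by projecting the features, training in the projected space, and mapping the result back. We determine how much compression any such procedure can achieve on arbitrary data with $n$ normalized features. For hinge and logistic loss, at fixed accuracy and fixed $\ell_1$ norm, the optimal projection dimension is $\Theta(n/\log n)$. The upper bound holds for every Lipschitz loss of a bounded number of sparse linear forms. The loss may be non-convex, and the data may be dense, correlated and of full rank. For convex losses the decoder runs in polynomial time. The lower bound holds for every projection and every decoder, even when only two features matter. For the squared loss far more compression is possible: the optimal error in recovering a well-conditioned $k$-sparse solution from $d$ dimensions is of order $\min\{1,\,n\sqrt{k\log(en/k)}/d^{3/2}\}$.

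## 1 Introduction

How many linear measurements of each example must we keep in order to learn a sparse model? If the examples are sparse, compressive sensing lets us reconstruct them. In feature selection, however, only the model is sparse. Each example has $n$ dense features, and a projection mixes the few that matter with all the others.

Sharan, Tai, Bailis and Valiant [1] suggested that projection may work anyway. They project the data, fit a dense model, and apply sparse recovery to the fitted weights. They proved uniqueness theorems for matrix and tensor factorizations. For classification they reported an experiment in which the recovered classifier was much better than the compressed one, but gave no theorem.

The usual analysis of random projections cannot supply one. After a projection to $d$ dimensions, the natural estimate of a prediction $\langle w,x\rangle$ has noise variance about $n/d$. Once $d=o(n)$, every individual prediction is lost. We show that the model can still be learned, and we find the dimension at which this stops being true.

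**Our contributions.** We give matching upper and lower bounds in two settings.

**Classification and general sparse models.** A Gaussian projection to $O(n/\log n)$ dimensions suffices to compete with all models of bounded $\ell_1$ norm, for any data and any Lipschitz loss (Theorem 1). If the original problem has a stable sparse solution, we recover it from the projection alone. Otherwise we need one more low-dimensional fit, with the recovered model's prediction as an added feature. Some such step is unavoidable (Proposition 1). Convexity affects only the running time. No method works with $o(n/\log n)$ dimensions, even for a classifier with two non-zero weights (Theorem 2).

**Least squares.** For $k$-sparse regression the optimal dimension drops to $\Theta((n^2k\log(en/k))^{1/3})$. We find the optimal recovery error up to constants, and attain it in polynomial time (Theorems 3 and 4).

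## 2 Related Work

**Random Projections for Classification.** Margin preservation [2] needs a dimension of order $\|x\|_2^2\|w\|_2^2$, which is of order $n$ here. Compressed learning [3] assumes sparse examples. Zhang et al. [4] recover a classifier with a second pass over the data, provided the data are close to low rank. The closest recovery results are the Weight-Median Sketch [5] and its improvement by Mahankali and Woodruff [6]. They concern the $\ell_2$-regularized classifier, and their sketch sizes grow with $\|x\|^2/\lambda$. They give no compression for dense features and constant regularization $\lambda$. To our knowledge, no $o(n)$ bound for classification was known without an assumption on the structure of the data.

**Other Forms of Compression.** Sketches for sparse regression [7, 8] reduce the number of examples and keep all features. Memory-bounded regression [9] reads each example in full. Azizyan et al. [10] draw a new projection for each example. We use one projection, chosen in advance and shared by all examples.

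**Sources of Our Techniques.** We treat the projection error as a measurement error. Deconvolution kernels are due to Stefanski and Carroll [11], and Loustau and Marteau [12] used them for classification. Fourier constructions for deconvolution lower bounds appear in [13]. In these works the errors are independent across examples. Here they come from a single matrix, and can be perfectly correlated.

To weaken the correlation we remove a randomized range approximation [14], as Hutch++ does for trace estimation [15]. We choose its size by the energy pigeonhole argument behind strong regularity lemmas [16]. That nearly orthogonal points look like an independent Gaussian sample after projection goes back to Diaconis and Freedman [17]. Our least squares decoder follows the corrected-covariance approach of Loh and Wainwright [18].

## 3 Our Approach

The data form a matrix $X\in\mathbb R^{m\times n}$ with rows $x_i$. For any array $f$ with $m$ rows, write $\|f\|_m=\|f\|_F/\sqrt m$. We assume only that $X$ is *normalized*: every column has $\|\cdot\|_m\le1$. Thus $\Sigma=X^TX/m$ has trace at most $n$.

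A model is a matrix $W\in\mathbb R^{n\times q}$, written $w$ when $q=1$. Its loss is
$$L(W)=\mathcal L(XW),\qquad \mathcal L(f)=\frac1m\sum_{i=1}^m\ell_i(f_i).$$
The functions $\ell_i:\mathbb R^q\to[0,\infty)$ encode the labels. Taking $q>1$ covers multiclass classification, mixtures of sparse regressions, and networks with $q$ sparse hidden units and a fixed output layer. We write $\|W\|_1$ for the entrywise $\ell_1$ norm, so $\|XW\|_m\le\|W\|_1$. An unmarked norm is the Euclidean or operator norm.

A *learner* draws a matrix $P$ independently of the data. It then sees $P$, $XP^T$ and the $\ell_i$, and outputs $\hat W$. We consider two goals.

**Recovery.** Call $W^*$ *$(\epsilon,\rho)$-stable* if $L(W)\le L(W^*)+\epsilon$ implies $\|W-W^*\|_F\le\rho$. If a sparse stable solution exists, $\hat W$ should be close to it.

**Refitting.** On arbitrary data, $\inf_U L(\hat W+P^TU)$ should be nearly as small as the loss of the best sparse model. Finding $U$ is a dense problem in the projected space. It needs only $q$ more numbers per example, namely $\hat W^Tx_i$.

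With neither stability nor refitting, no substantial compression is possible. We prove the following in Appendix D.

**Proposition 1.** *There is $c>0$ such that the following holds for both the squared and the absolute loss. For every learner with at most $cn$ rows, there are normalized data and a 2-sparse $w$ with $\|w\|\le1$ such that $L(\hat w)>L(w)+c$ with probability at least $0.4$.*

The decoder of [1] must also be changed. Consider least squares with $\Sigma=I+E$, where $E_{12}=E_{21}=1/2$ are the only non-zero entries of $E$. Let the solution be $w^*=\Sigma^{-1}e_1=\frac43e_1-\frac23e_2$. If $P$ has random orthonormal rows, the projected solution satisfies $\tilde w=P(e_1-EP^T\tilde w)$. This is exactly the projection of a 2-sparse vector, but that vector is $e_1+O(d/n)$, which is far from $w^*$. Our decoders instead estimate the original objective from the projected data.

### 3.1 Choosing the projection matrix P

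In our upper bounds $P$ is a stack of three independent $d\times n$ blocks $P_0,P_1,P_2$ with i.i.d. $N(0,1/d)$ entries. The block $P_0$ removes the dominant directions of the data, by the following lemma, proved in Appendix A.

**Lemma 1.** *Let $Q$ be a $t\times n$ Gaussian matrix with $t\le n$, and let $\Pi$ project onto the column space of $XQ^T$. With probability $1-3e^{-t/32}$,*
$$\|(I-\Pi)X\|/\sqrt m\le22\sqrt{n/t}.$$

Table 1: Optimal projection dimension at small constant accuracy.

| Loss | Goal | Dimension |
|---|---|---|
| Hinge or logistic, bounded $\ell_1$ norm | refitting, or recovery for logistic loss | $\Theta(n/\log n)$ |
| Squared, $k$-sparse, $k\ge2$ | recovery or refitting | $\Theta((n^2k\log(en/k))^{1/3})$ |
| Absolute or squared | small loss, without stability or refitting | $\Theta(n)$ |

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may depend on $q$. Running times count real arithmetic operations and evaluations of the $q$-dimensional convolutions in Lemma 2. We use four standard facts [14, 19, 20].

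- **(F1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\Lambda^2}$.
- **(F2)** Let $G$ be a $t\times h$ standard Gaussian matrix. If $h\le t$, its singular values lie in $\sqrt t\pm(\sqrt h+u)$, except with probability $2e^{-u^2/2}$. For any $h$ and fixed $M$, we have $\|GM\|\le\|M\|_F+(\sqrt t+u)\|M\|$, except with probability $e^{-u^2/2}$.
- **(F3)** For fixed $u,v$, we have $|u^T(P_1^TP_1-I)v|\le C\|u\|\|v\|(\sqrt{t/d}+t/d)$, except with probability $2e^{-t}$.
- **(F4)** Run $T$ steps of projected gradient descent on a closed convex subset of the unit ball, with arbitrary directions $h_t$ of norm at most $\Lambda$ and step size $2/(\Lambda\sqrt T)$. The iterates satisfy $\frac1T\sum_t\langle h_t,a_t-a\rangle\le2\Lambda/\sqrt T$ for every feasible $a$.

## 4 Guarantees for our approach

### 4.1 Guarantees for general sparse models

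**Theorem 1.** *Fix $q$. Let $X$ be normalized, let every $\ell_i$ be 1-Lipschitz, and let $0<\epsilon\le B$. Suppose that*
$$C\,(B/\epsilon)^6\,\frac n{\log n}\le d\le n .$$
*There is a decoder whose output $\hat W$ has $\|\hat W\|_1\le B$ and $O(B^2/\epsilon^2)$ non-zero entries, such that with probability at least $0.9$:*

*(a) $\inf_UL(\hat W+P^TU)\le\min_{\|W\|_1\le B}L(W)+\epsilon$.*

*(b) If $W^*$ is $(2\epsilon,\rho)$-stable and $\|W^*\|_1\le B$, then $\|\hat W-W^*\|_F\le\rho+CBn^{-1/4}$.*

*The running time is $n^{O(B^2/\epsilon^2)}\mathrm{poly}(m)$ if the $\ell_i$ are convex, and $e^{O(n^{1/3})}\mathrm{poly}(m)$ in general.*

*Proof.* We first describe the plan. For a candidate $W$, the projection reveals $XW$ plus Gaussian noise of variance about $n/d$. We undo the noise in expectation by modifying the loss. This inflates the Lipschitz constant by $e^{O(n/d)}$, which is a small power of $n$.

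The noise does not average out along the dominant directions of $X$. We therefore delete those directions and search for the deleted part of $XW$. That search could overfit the remaining noise, so we search in a much smaller space than the one we delete. For some pair of nested spaces, the best model loses almost nothing between the two.

**Parameters.** Replacing $\ell_i(t)$ by $\ell_i(Bt)/B$, we may take $B=1$. It suffices to prove (a) with error $O(\epsilon)$. Set
$$\sigma^2=n/d,\qquad J=\lceil\epsilon^{-2}\rceil,\qquad r=\lfloor n^{1/(4J)}\rfloor .$$
The hypothesis says that $1\le\sigma^2\le\epsilon^6\log n/C$. Hence
$$J\le2(\log n)^{1/3},\qquad \log r\ge\tfrac19\epsilon^2\log n\ge\tfrac19(\log n)^{2/3},\qquad r^{J+1}\le\sqrt n. \tag{1}$$
In particular, $r$ exceeds every fixed power of $\log n$.

The modified loss comes from the next lemma, proved in Appendix A.

**Lemma 2.** *Let $\ell:\mathbb R^q\to\mathbb R$ be 1-Lipschitz and let $\epsilon\le1$. There is a 1-Lipschitz function $\phi$, convex if $\ell$ is, with $|\phi-\ell|\le C\epsilon$ and the following property. For every covariance matrix $V$ there is a smooth $\psi$ with*
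$$\mathbb E_{\gamma\sim N(0,V)}\,\psi(t+\gamma)=\phi(t)\quad\text{for all }t.$$
*The functions $\psi$, $\nabla\psi$ and $\nabla\phi$ are Lipschitz with constant $q\epsilon^{-1}\exp(q\operatorname{tr}V/2\epsilon^2)$.*

**The decoder.** For $j\le J+1$, let $Q_j$ consist of the first $r^j$ rows of $P_0$. Let $E_j$ be the column space of $XQ_j^T$, and $\Pi_j$ the projection onto it. These spaces are nested and known to the decoder. Let $\mathcal B_j$ be the set of $a\in\mathbb R^{m\times q}$ with columns in $E_j$ and $\|a\|_m\le1$. Gradients in $a$ are taken with respect to the inner product of $\|\cdot\|_m$.

Let $\mathcal W$ be the set of averages of $J$ matrices from $\{0\}\cup\{\pm e_le_b^T\}$, with repetition allowed. Then $|\mathcal W|\le(2nq+1)^J$. For each $W\in\mathcal W$ and each $1\le j\le J$, write $\bar X=(I-\Pi_{j+1})X$, with rows $\bar x_i$, and do the following.

1. Let $S$ index the non-zero rows of $W$, and let $\Gamma$ consist of the columns of $P_1$ in $S$. Set $R=\Gamma(\Gamma^T\Gamma)^{-1}W_S$, with $R=0$ if $W=0$. Compute $\tilde f=\bar XP_1^TR$.
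2. Compute $\hat\tau_i=\|P_2\bar x_i\|/\sqrt d$. If $\hat\tau_i\le2\sigma/\epsilon$, obtain $\phi_i,\psi_i$ from Lemma 2 applied to $\ell_i$ and $V=\hat\tau_i^2R^TR$. Otherwise let both be the constant $\ell_i(0)$.
3. Let $\hat H(a)=\frac1m\sum_i\psi_i(\tilde f_i+a_i)$. If the losses are convex, run $n$ steps of projected gradient descent for $\hat H$ on $\mathcal B_j$, and let $\hat a$ be the average iterate. Otherwise let $\hat a$ minimize $\hat H$ over a $1/n$-net of $\mathcal B_j$.
4. Give the pair $(W,j)$ the score $\hat H(\hat a)$.

The output is the $W$ of the pair with the lowest score. All these quantities can be computed from $XP^T$. Since $\dim E_j\le n^{1/4}$ for $j\le J$, the running times are as stated.

**The noise.** With probability $1-o(1)$, the following hold for all pairs $(W,j)$:
$$\frac{\|\bar X\|}{\sqrt m}\le22\sqrt{\frac n{r^{j+1}}},\qquad \|R\|_F\le2,\qquad \frac1m\sum_i\Big(\hat\tau_i-\frac{\|\bar x_i\|}{\sqrt d}\Big)^2\le\frac{\sigma^2}{\sqrt d}. \tag{2}$$
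The first bound is Lemma 1. The second holds because, by (F2), every set of at most $J$ columns of $P_1$ has least singular value at least $1/2$. For the third, note that $\mathbb E(\sqrt{\chi_d^2/d}-1)^2\le2/d$ and $\|\bar X\|_m^2\le n$. The left side therefore has mean at most $2\sigma^2/d$, and we apply Markov's inequality to each of the $J$ values of $j$.

Put $f=\bar XW$. Since $\Gamma^TR=W_S$,
$$\tilde f=f+\bar X_{S^c}\,\Xi R/\sqrt d, \tag{3}$$
where $\Xi=\sqrt d\,(P_1)_{S^c}^T$ is a standard Gaussian matrix independent of $P_0$, $P_2$ and $\Gamma$. Given those three, row $i$ of the noise has law $N(0,\tau_i^2R^TR)$, where $\tau_i=\|(\bar x_i)_{S^c}\|/\sqrt d$. The matrix $\bar X$ is normalized, so (2) gives
$$\|\hat\tau\|_m\le2\sigma,\qquad\|\hat\tau-\tau\|_m\le\sigma d^{-1/4}+\sqrt{J/d}\le2\sigma d^{-1/4}. \tag{4}$$

In step 2 we have $\operatorname{tr}V\le16\sigma^2/\epsilon^2$. All the $\psi_i$, $\phi_i$ and their gradients are therefore Lipschitz with constant $\Lambda=q\epsilon^{-1}\exp(8q\sigma^2/\epsilon^4)$. By (1), the exponent is at most $72q\log r/C$. Choosing $C$ large, we obtain
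$$\Lambda\sigma/\epsilon\le r^{1/8}\le n^{1/32}. \tag{5}$$

Define the noiseless objective $H(a)=\frac1m\sum_i\phi_i(f_i+a_i)$. The next lemma is the central step.

**Lemma 3.** *With probability $1-o(1)$, for all pairs $(W,j)$ and all $a,a'\in\mathcal B_j$,*
$$|\hat H(a)-H(a)|\le\epsilon\qquad\text{and}\qquad|\langle\nabla\hat H(a)-\nabla H(a),a'\rangle|\le\epsilon .$$

*Proof.* Fix $W,j$ and condition on $P_0,P_2,\Gamma$ satisfying (2) for this pair. This fixes the functions $\psi_i$. For fixed $a,a'$, let $\Psi$ be either of
$$\Psi(v)=\frac1m\sum_i\psi_i(v_i+a_i),\qquad\Psi(v)=\frac1m\sum_i\langle\nabla\psi_i(v_i+a_i),a_i'\rangle .$$
By Cauchy–Schwarz, both are $\Lambda$-Lipschitz for $\|\cdot\|_m$.

Each term of $\Psi$ involves a single row, so the mean of $\Psi(\tilde f)$ depends only on the laws of the individual rows. Thus $\mathbb E\Psi(\tilde f)=\mathbb E\Psi(f+\tau\gamma^T)$ with $\gamma\sim N(0,R^TR)$. By Lemma 2, $\mathbb E\Psi(f+\hat\tau\gamma^T)$ equals $H(a)$ in the first case and $\langle\nabla H(a),a'\rangle$ in the second. By (4) and (5), the two expectations differ by at most $4\Lambda\sigma d^{-1/4}\le\epsilon/4$.

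By (2) and (3), $\Psi(\tilde f)$ is a Lipschitz function of $\Xi$ with constant $44\Lambda\sigma r^{-(j+1)/2}$. By (F1) and (5), it deviates from its mean by more than $\epsilon/4$ with probability at most $2\exp(-c\,r^{j+3/4})$.

The set $\mathcal B_j$ has a $1/n$-net of size at most $(3n)^{qr^j}$. For a given $j$, the number of choices of $W$ and of two net points is therefore $\exp(O(r^j\log^2n))$. Since $r^{3/4}\gg\log^2n$, a union bound applies. Passing from the net to all of $\mathcal B_j$ adds an error of $O(\Lambda/n)\le\epsilon/2$. □

**The scores.** We claim that $H(\hat a)\le\min_{\mathcal B_j}H+3\epsilon$. For the net search, this follows from the first bound of Lemma 3 and the fact that $H$ is 1-Lipschitz. For convex losses $H$ is convex, although $\hat H$ need not be. Then Lemma 3, (F4) and (5) give, for every $a\in\mathcal B_j$,
$$H(\hat a)-H(a)\le\frac1n\sum_t\langle\nabla H(a_t),a_t-a\rangle\le\frac{2\Lambda}{\sqrt n}+2\epsilon\le3\epsilon .$$

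By (4), step 2 replaces at most an $\epsilon^2$ fraction of the losses by constants. Since $\|f+a\|_m\le2$, Cauchy–Schwarz bounds the effect of this by $2\epsilon$. Hence $|H(a)-\mathcal L(f+a)|=O(\epsilon)$, and
$$\mathrm{score}(W,j)=\min_{a\in\mathcal B_j}\mathcal L\big((I-\Pi_{j+1})XW+a\big)\pm O(\epsilon). \tag{6}$$

Let $F(W)=\inf_UL(W+Q_{J+1}^TU)$. The argument of $\mathcal L$ in (6) differs from $XW$ by a matrix with columns in $E_{J+1}$. So every pair has score at least $F(W)-O(\epsilon)$.

It remains to exhibit a pair with a low score. Let $W^\circ$ minimize $L$ over $\|W\|_1\le1$. It is a convex combination of $0$ and the matrices $\pm e_le_b^T$. Following Maurey, average $J$ independent draws from this combination. The average $W$ satisfies $\mathbb E\|X(W-W^\circ)\|_m^2\le1/J$, so some $W\in\mathcal W$ has $L(W)\le L(W^\circ)+\epsilon$.

The $J$ matrices $(\Pi_{j+1}-\Pi_j)XW$ are orthogonal components of $XW$, and $\|XW\|_m\le1$. One of them therefore has norm at most $\epsilon$. For that $j$, take $a=\Pi_jXW$ in (6). The score is at most $L(W^\circ)+O(\epsilon)$. Thus $F(\hat W)\le L(W^\circ)+O(\epsilon)$, which proves (a).

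For (b), rescale $\epsilon$ so that $F(\hat W)\le L(W^*)+\epsilon$, and put $\Delta=\hat W-W^*$. Stability gives a $U$ with $\|\Delta+Q_{J+1}^TU\|_F\le\rho$. Let $\Pi'$ project onto the row space of $Q_{J+1}$. Then $\|(I-\Pi')\Delta\|_F\le\rho$. This row space is uniformly random and has dimension at most $\sqrt n$, so $\max_l\|\Pi'e_l\|\le Cn^{-1/4}$ with probability $1-o(1)$. Hence $\|\Pi'\Delta\|_F\le Cn^{-1/4}\|\Delta\|_1\le2Cn^{-1/4}$. □

### 4.2 A matching lower bound for classification

Let $q=1$ and $\ell_i(t)=\ell(y_it)$, where $y_i=\pm1$ and $\ell$ is the hinge or logistic loss. We say that $w$ misclassifies example $i$ if $y_i\langle w,x_i\rangle\le0$. To cover refitting, we let the learner output a whole subspace, such as the span of $\hat w$ and the rows of $P$.

**Theorem 2.** *For every $\delta\in(0,0.01)$ there are $B,c,\epsilon,\rho>0$, and for each large $n$ a distribution over data sets, with the following property. Take any learner with $d\le cn/\log n$ rows that outputs a subspace $\mathcal V$ of dimension at most $2d$. With probability at least $0.9$, the data are normalized and:*

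*(a) Some 2-sparse $w$ with $\|w\|_1\le B$ has hinge and logistic loss at most $\delta$, but every vector in $\mathcal V$ misclassifies at least a tenth of the examples.*

*(b) The logistic loss has a 2-sparse $(\epsilon,\rho)$-stable solution $w^*$ with $\|w^*\|_1\le B$, but every vector in $\mathcal V$ is at distance more than $10\rho$ from $w^*$.*

*Proof.* We construct two features that are useful together. Their dependence lies entirely at high frequencies, where the projection noise erases it.

**Two laws with the same low frequencies.** Fix a real even Schwartz function $\kappa$ whose Fourier transform has compact support and equals $1$ on $[-1,1]$. For $T\ge1$ let $\kappa_T(t)=\kappa(t/T)/T$. Write $\mathbf 1_s$ for the unit mass at $s$, and set
$$\nu=\tfrac12\mathbf 1_0-\mathbf 1_1+\tfrac12\mathbf 1_2,\qquad h=\nu*\kappa_T .$$
Since $h$ is a second difference of $\kappa_T$, we have $\int h=0$ and $|h(t)|\le CT^{-3}(1+|t|/T)^{-4}$. Hence $\int|t|^p|h|\le CT^{p-2}$ for $p=0,1,2$.

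Let $h_+$ and $h_-$ be the positive and negative parts of $h$, and let $\beta=\int h_+=\int h_-$. Define the probability measures
$$\mu_+=\frac{\frac12\mathbf 1_0+\frac12\mathbf 1_2+h_-}{1+\beta},\qquad\mu_-=\frac{\mathbf 1_1+h_+}{1+\beta}.$$
Their second moments are bounded by an absolute constant. Their difference is proportional to $\nu-\nu*\kappa_T$, so its Fourier transform vanishes on $[-1/T,1/T]$.

Let $\sigma^2=12T^2\log n$, and convolve both measures with $N(0,\sigma^2)$. By Fourier inversion, the resulting densities differ pointwise by at most
$$\frac1\pi\int_{|\omega|>1/T}e^{-\sigma^2\omega^2/2}\,d\omega\le n^{-6}.$$
Integrate this over $[-n^2,n^2]$ and use Chebyshev's inequality outside that interval. We get
$$\mathrm{TV}\big(\mu_+*N(0,\sigma^2),\ \mu_-*N(0,\sigma^2)\big)=O(\sigma^2/n^4). \tag{7}$$

**The data.** Choose distinct coordinates $j,j'$ uniformly at random. Define a random vector $z\in\mathbb R^n$ as follows. All coordinates other than $j$ are independent standard Gaussians. Write $g=z_{j'}$, and draw $z_j$ from $\mu_+$ if $g>0$ and from $\mu_-$ otherwise.

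Take $m=n^2$ independent copies $z^{(i)}$ and independent uniform signs $y_i$. Set $x_i=y_iz^{(i)}/C_0$. For a large absolute constant $C_0$, the data are normalized with probability $1-o(1)$.

Consider $w=C_0(M^2e_j+Me_{j'})$, whose signed prediction is $M^2z_j+Mg$. On the atoms of $\mu_+$ this is at least $Mg>0$. On the atom of $\mu_-$ it equals $M(M+g)$. So the expected loss from the atoms tends to zero as $M\to\infty$, uniformly in $T$. Since $\ell(t)\le1+|t|$, the continuous parts contribute $O(M^2/T)$.

Choose $M$ and then $T$ so that the expected loss is at most $\delta/2$ and $\beta\le0.01$. By the law of large numbers, $L(w)\le\delta$ with probability $1-o(1)$.

**The learner cannot find $j'$.** Fix the learner's randomness. We may assume that $P$ has $d$ orthonormal rows. Let $a=Pe_j$ and $b=Pe_{j'}$. With probability at least $0.98$, both $\|a\|^2$ and $\|b\|^2$ are at most $100d/n$. If $c$ is small, this implies $(1+\sigma^2)aa^T+bb^T\preceq I$. We can then write, in distribution,
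$$Pz=a\,(z_j+\sigma g')+b\,g+N\big(0,\ I-(1+\sigma^2)aa^T-bb^T\big),$$
where $g'\sim N(0,1)$ and the last term are independent of each other and of $(z_j,g)$.

Compare this with a null model in which $z_j\sim\mu_-$ regardless of $g$. By (7), the learner's inputs in the two models are at total variation distance $O(m\sigma^2/n^4)=o(1)$.

Let $\mathcal V'$ be the image of $\mathcal V$ under setting coordinate $j$ to zero. In the null model $\mathcal V'$ is independent of $j'$ given $j$. The expected squared length of the projection of $e_{j'}$ onto $\mathcal V'$ is then at most $2d/(n-1)=o(1)$. So in the true model, with probability $0.98-o(1)$,
$$|w_{j'}|\le0.01\,\|w_{-j}\|\quad\text{for all }w\in\mathcal V, \tag{8}$$
where $w_{-j}$ is $w$ with coordinate $j$ removed.

**Part (a).** The event $z_j=0$ has probability $1/(4+4\beta)\ge0.24$. Given this event, $\langle w,z\rangle$ is distributed as $w_{j'}|g|$ plus an independent centered Gaussian of variance $\|w_{-j}\|^2-w_{j'}^2$. Under (8), it is non-positive with probability at least $0.49$. Thus every $w\in\mathcal V$ has population error above $0.11$. Halfspaces have VC dimension $n=o(m)$, so all empirical errors are within $o(1)$ of the population errors, with probability $1-o(1)$.

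**Part (b).** The population logistic loss is $\Phi(w_j,w_{j'},\|w_{\rm rest}\|)$, where $w_{\rm rest}$ collects the other coordinates and
$$\Phi(s,t,u)=\mathbb E\,\ell\big((sz_j+tg+ug')/C_0\big).$$
The function $\Phi$ does not depend on $n$. It is strictly convex and even in $u$.

It is also coercive, because every non-zero combination $sz_j+tg+ug'$ is negative with positive probability. This is clear unless $t=u=0$. In that case it holds because $h$ is analytic and non-zero, so $z_j$ takes both signs.

Hence $\Phi$ has a unique minimizer $(s^*,t^*,0)$, which defines a 2-sparse $w^*$. We have $t^*\neq0$, since otherwise the loss would be at least $0.24\log2>\delta$. Enlarge $B$ so that $\|w^*\|_1\le B$, and let $\rho=|t^*|/20$.

On the sphere of radius $\rho$ around $w^*$, the population loss exceeds its minimum by at least some $2\epsilon>0$ that does not depend on $n$. By symmetrization and contraction, the expected uniform deviation of $L$ from the population loss on the enclosed ball is $O(\sqrt{n/m})=o(1)$. Convexity of $L$ now shows that $w^*$ is $(\epsilon,\rho)$-stable with probability $1-o(1)$.

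Finally, a vector within $10\rho$ of $w^*$ has $|w_{j'}|\ge|t^*|/2$ and $\|w_{-j}\|\le3|t^*|/2$. By (8), it is not in $\mathcal V$. □

### 4.3 Guarantees for least squares

Theorem 2 hides the useful feature behind a dependence that no moment detects. The squared loss depends only on second moments, and it allows polynomial compression. Let $L(w)=\|Xw-y\|_m^2$ with $\|y\|_m\le1$, and set
$$s=k\log(en/k),\qquad\eta=\frac{n\sqrt s}{d^{3/2}} .$$

**Theorem 3.** *Let $X$ be normalized, $1\le k\le n$ and $d\le cn$. There is a decoder running in time $\mathrm{poly}(m,n)$ such that with probability at least $0.9$:*

*(a) $\min_uL(\hat w+P^Tu)\le L(w)+C\eta$ for every $k$-sparse $w$ with $\|w\|\le1$.*

*(b) If $\Sigma\succeq\alpha I$ with $\alpha>0$, and the minimizer $w^*$ of $L$ is $k$-sparse with $\|w^*\|\le1$, then $\|\hat w-w^*\|\le C\eta/\alpha$.*

The decoder regresses out $XP_0^T$, estimates the remaining covariance from $P_1$ and $P_2$, and runs the Lasso with the estimated gradients. The proof is in Appendix B. The rate is optimal even without noise, as we show in Appendix C.

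**Theorem 4.** *Let $2\le k\le n$. For every learner with $d\le cn$ rows, there are normalized data with $\Sigma\succeq I/24$ and $y=Xw^*$, where $w^*$ is $k$-sparse, $\|w^*\|\le1$ and $\|y\|_m\le1$, such that*
$$\|\hat w-w^*\|\ge c\min\{1,\eta\}$$
*with probability at least $1/2$. If $\eta\ge1$, the same statement holds with the conclusion $\min_uL(\hat w+P^Tu)\ge c$.*

## 5 Conclusion

The program of [1] can be carried out for every Lipschitz loss and every normalized data set, once the decoder corrects for the projection noise. The best compression factor is $\Theta(\log n)$ for classification, and about $(n/k)^{1/3}$ for least squares.

Three questions remain open. We have not optimized the dependence on $B/\epsilon$ in Theorem 1. Our upper bounds use Gaussian matrices, and we do not know whether the sparse binary matrices of [1] can replace them. Finally, the features in Theorem 2 have bounded variance but unbounded range, and uniformly bounded features might allow more compression.

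## A Additional proofs for Sections 3.1 and 4.1

*Proof of Lemma 1.* Scale $Q$ to have $N(0,1/t)$ entries. Split $\mathbb R^n$ into the span of the top $\lfloor t/4\rfloor$ eigenvectors of $\Sigma$ and its complement. Let $\Sigma_2$ be the part of $\Sigma$ on the complement. Since $\operatorname{tr}\Sigma\le n$, we have $\|\Sigma_2\|\le4n/t$. By (F2), with the stated probability, $Q$ has least singular value at least $1/4$ on the first space, and $\|Q\Sigma_2^{1/2}\|\le5\sqrt{n/t}$.

Let $v$ be a unit vector orthogonal to the columns of $XQ^T$, and let $g=X^Tv/\sqrt m$. Then $Qg=0$, and $g=\Sigma^{1/2}u$ for some $\|u\|\le1$. Write $g=g_1+g_2$ along the two spaces. We have $\|g_2\|\le2\sqrt{n/t}$ and
$$\|g_1\|\le4\|Qg_1\|=4\|Qg_2\|\le20\sqrt{n/t}.\qquad\square$$

*Proof of Lemma 2.* Let $K$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Bernstein's inequality [21, Chapter 11] states that $\|u'\|_{L^1}\le\|u\|_{L^1}$ for every integrable $u$ with this Fourier support. So all derivatives of $K$ have $L^1$ norm at most $1$.

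Let $\phi$ be the convolution of $\ell$ with $\prod_{b\le q}\epsilon^{-1}K(t_b/\epsilon)$. Then $\phi$ is 1-Lipschitz, inherits convexity, and satisfies $|\phi-\ell|\le C\epsilon$. Placing one derivative on $\ell$ and the others on the kernel gives $\|\partial^\alpha\phi\|_\infty\le\epsilon^{1-|\alpha|}$ for $|\alpha|\ge1$.

Let $D=\frac12\sum_{a,b}V_{ab}\partial_a\partial_b$ and $\psi=\sum_{p\ge0}(-D)^p\phi/p!$. Since $\sum|V_{ab}|\le q\operatorname{tr}V$, the series converges, and for $|\alpha|\ge1$,
$$\|\partial^\alpha\psi\|_\infty\le\epsilon^{1-|\alpha|}\exp(q\operatorname{tr}V/2\epsilon^2).$$
This gives the Lipschitz bounds. It also lets us integrate the Taylor series of $\psi$ term by term, which yields $\mathbb E\,\psi(t+\gamma)=e^D\psi(t)=\phi(t)$. □

## B Proof of Theorem 3

If $\eta>1$, output $0$. Otherwise $s\le d$ and $d\ge n^{2/3}$.

Let $\Pi$ project onto the column space of $XP_0^T$. Put $\bar X=(I-\Pi)X$, $A=\bar X^T\bar X/m$ and $b=\bar X^Ty/m$. Then
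$$F(w):=\min_uL(w+P_0^Tu)=w^TAw-2b^Tw+\text{const}.$$
Lemma 1 and $\operatorname{tr}A\le n$ give
$$\|A\|\le Cn/d,\qquad\|A\|_F\le Cn/\sqrt d,\qquad\|b\|\le C\sqrt{n/d}.$$
The decoder can compute $\hat A=P_1^TP_1AP_2^TP_2$ and $\hat b=P_1^TP_1b$. Let $N(v)=\|v\|+\|v\|_1/\sqrt k$ and $\mathcal K=\{w:\|w\|\le1,\ \|w\|_1\le\sqrt k\}$.

**Lemma 4.** *Let $\delta=C\eta$ for a suitable $C$. With probability $1-o(1)$,*
$$|\langle2(\hat Aw-\hat b)-\nabla F(w),v\rangle|\le\delta N(v)\quad\text{for all }w\in\mathcal K,\ v\in\mathbb R^n .$$

*Proof.* Fix unit vectors $u,v$, and let $t$ be a large constant times $s$. Each bound below fails with probability $O(e^{-t})$.

By rotation invariance, $P_2^TP_2v=\chi v+\sqrt{\chi/d}\,\xi$, where $\chi=\|P_2v\|^2\le C$ and $\xi\sim N(0,I-vv^T)$. By (F1), $\|A\xi\|\le\|A\|_F+\sqrt{2t}\|A\|$. So $g=AP_2^TP_2v$ has norm at most $Cn/d$. Now
$$u^T(\hat A-A)v=u^T(P_1^TP_1-I)g+(Au)^T(P_2^TP_2-I)v .$$
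By (F3), each term is $O((n/d)\sqrt{s/d})=O(\eta)$. The same holds for $u^T(\hat b-b)$.

Take a $1/4$-net of the unit sphere on each support of size $k$. The nets have $e^{O(s)}$ points in total. A union bound and the usual net argument extend these estimates to all $k$-sparse unit vectors $u,v$.

Finally, sort the coordinates of any vector $v$ by magnitude and split them into blocks of size $k$. This writes $v$ as a sum of $k$-sparse vectors whose norms add up to at most $N(v)$. Since $N(w)\le2$ on $\mathcal K$, the lemma follows. □

Set $\lambda=2\delta/\sqrt k$. Run projected gradient descent on $\mathcal K$ with the directions $2(\hat Aw_t-\hat b)+\lambda\,\mathrm{sign}(w_t)$, and output the average iterate $\hat w$. The directions have norm $\mathrm{poly}(n)$, and $\delta\ge n^{-1/2}$. So $T=\mathrm{poly}(n)$ steps make the bound in (F4) at most $\min\{\delta,\delta^2\}$. By convexity and Lemma 4, for every $w\in\mathcal K$,
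$$\frac1T\sum_t\Big[F(w_t)-F(w)+\lambda(\|w_t\|_1-\|w\|_1)-\delta N(w_t-w)\Big]\le\min\{\delta,\delta^2\}. \tag{9}$$
We have $N(w_t-w)\le4$, $\lambda\|w\|_1\le2\delta$ and $F\le L$. Hence $F(\hat w)\le L(w)+7\delta$, which proves (a).

For (b), let $\Pi'$ project onto the row space of $P_0$. By (F2), with probability $1-o(1)$, the non-zero singular values of $P_0$ are at least $\frac12\sqrt{n/d}$, and $\|P_0v\|\le C\|v\|$ for all $k$-sparse $v$. So $\|\Pi'v\|\le C\sqrt{d/n}\,N(v)$ for every $v$. Since $d\le cn$, any $v$ with $N(v)\le7\|v\|$ satisfies
$$v^TAv=\min_u\|X(v+P_0^Tu)\|_m^2\ge\alpha\|(I-\Pi')v\|^2\ge\tfrac\alpha2\|v\|^2 .$$

Take $w=w^*$ in (9), and write $\Delta=w_t-w^*$. Since $w^*$ minimizes $F$, we have $F(w_t)-F(w^*)=\Delta^TA\Delta$. Since $w^*$ is $k$-sparse, $\|w_t\|_1-\|w^*\|_1\ge\|\Delta\|_1-2\sqrt k\|\Delta\|$. The bracket in (9) is therefore at least
$$\Delta^TA\Delta+\delta N(\Delta)-6\delta\|\Delta\| .$$
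If $N(\Delta)>7\|\Delta\|$, this is at least $\delta\|\Delta\|$. Otherwise it is at least
$$\tfrac\alpha2\|\Delta\|^2-6\delta\|\Delta\|\ge\delta\|\Delta\|-25\delta^2/\alpha .$$
Averaging over $t$ and using $\alpha\le1$ gives $\|\hat w-w^*\|\le26\delta/\alpha$. □

## C Proof of Theorem 4

We need a likelihood ratio bound for a shifted Wishart matrix. The supports of the laws differ, so we cannot use the Kullback–Leibler divergence.

**Lemma 5.** *Let $p$ be large and $D=16p$. Let $U=G^TG/D$ for a $D\times p$ standard Gaussian matrix $G$. Let $\pi_\Gamma$ be the density of $Y=\Gamma^{1/2}(I+U)\Gamma^{1/2}$. If $\|\Gamma-I\|_F\le\zeta\le1/10$, then with probability at least $0.95$ under $\pi_\Gamma$,*
$$\log(\pi_\Gamma/\pi_I)(Y)\le C(1+D\zeta^2).$$

*Proof.* On positive definite matrices, the density of $U$ is proportional to $e^{-V(U)}$, where
$$V(U)=\tfrac D2\operatorname{tr}U-\nu\log\det U,\qquad\nu=(D-p-1)/2 .$$
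By (F2), $I/4\preceq U\preceq3I$ with probability $1-o(1)$. Let $E=I-\Gamma^{-1}$, so that $Y-I=\Gamma^{1/2}(U+E)\Gamma^{1/2}$. On this event $U+E\succ0$, and a change of variables gives
$$\log\frac{\pi_\Gamma}{\pi_I}=-\nu\log\det(I+U^{-1}E)+\frac D2\operatorname{tr}((\Gamma-I)U)+\frac D2\big[\operatorname{tr}(\Gamma-I)-\log\det\Gamma\big].$$
Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and the identity $\Gamma-I-E=\Gamma^{-1}(\Gamma-I)^2$. The right side is at most $Z+CD\zeta^2$, where
$$Z=\tfrac D2\operatorname{tr}(EU)-\nu\operatorname{tr}(EU^{-1})=\partial_EV(U).$$

The density vanishes to high order at the boundary of the cone, so integration by parts gives
$$\mathbb EZ^2=\mathbb E\,\partial_E^2V\le\nu\|E\|_F^2\,\mathbb E\|U^{-1}\|^2 .$$
The last expectation is bounded by a constant. This follows from the tail bound $\Pr[\|G^\dagger\|\ge te\sqrt D/(D-p+1)]\le t^{-(D-p+1)}$ for $t\ge1$ [14, Proposition 10.4]. So $\mathbb EZ^2\le CD\zeta^2$, and Chebyshev's inequality completes the proof. □

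**The data.** If $d<n^{2/3}$, add rows until $d=\lceil n^{2/3}\rceil$; we still have $\eta\ge1$. Let $p=d+1$, $D=16p$ and $\tau=c_1\min\{1,\eta\}$, for a small constant $c_1\le1/2$.

By the Gilbert–Varshamov bound, there is a set $\Theta$ of $e^{\Omega(s)}$ vectors that are $(k-1)$-sparse, vanish on coordinate $1$, have norm $\tau$, and are pairwise at least $\tau/2$ apart. Apply a uniformly random signed permutation of the coordinates to $\Theta$, and reveal it to the learner. Let $j$ be the image of coordinate $1$.

Draw $\theta$ uniformly from $\Theta$, a $D\times n$ standard Gaussian matrix $G$, and a Haar orthogonal matrix $O$. With $m=n$, set
$$T_\theta=I-\theta e_j^T,\qquad\Sigma_0=I+G^TG/D,\qquad X=\sqrt{n/6}\;O\,\Sigma_0^{1/2}T_\theta,\qquad w^*=\tfrac12(e_j+\theta).$$
Then $\Sigma\succeq(1-\tau)^2I/6\succeq I/24$. With probability $1-o(1)$, $X$ is normalized and $\|y\|_m\le1$. Note that $T_\theta w^*=e_j/2$ and $T_\theta^Te_j=e_j$.

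**What the learner sees.** Fix the learner's randomness, and assume that $P$ has orthonormal rows. Up to known scalings, the input is $O\Sigma_0^{1/2}M$, where $M=[T_\theta P^T,\ e_j]$. Because $O$ is Haar, the input can be simulated from the Gram matrix $M^T\Sigma_0M$. This matrix has the law of $\Gamma_\theta^{1/2}(I+U)\Gamma_\theta^{1/2}$, where, with $a=Pe_j$ and $b=P\theta$,
$$\Gamma_\theta=M^TM=\begin{pmatrix}I-ab^T-ba^T+\tau^2aa^T&a\\a^T&1\end{pmatrix}.$$
Let $\Gamma_0$ be the same matrix with upper left block $I$. It does not depend on $\theta$.

With probability at least $0.98$, we have $\|a\|\le10\sqrt{d/n}$ and $\|b\|\le10\tau\sqrt{d/n}$. On this event $\Gamma_0\succeq I/2$, and
$$\|\Gamma_0^{-1/2}\Gamma_\theta\Gamma_0^{-1/2}-I\|_F\le\zeta:=600\,\tau d/n .$$
Here $D\zeta^2\le C\tau^2s/\eta^2\le Cc_1^2s$.

**Conclusion.** Fix the signed permutation. The events $\|\hat w-\frac12(e_j+\theta)\|<\tau/8$ are disjoint for different $\theta$. Their probabilities under the law given by $\Gamma_0$ therefore sum to at most $1$. Apply Lemma 5 after conjugating the Gram matrix by $\Gamma_0^{-1/2}$. We get
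$$\Pr\big[\|\hat w-w^*\|<\tau/8\big]\le0.02+0.05+\frac{e^{C(1+D\zeta^2)}}{|\Theta|}\le0.1$$
for small $c_1$. Averaging over the data gives the first claim.

For the second claim, suppose that $\eta\ge1$ and $L(\hat w+P^Tu)<c$. Since $\Sigma\succeq I/24$, the vector $(I-P^TP)\hat w$ is within $\sqrt{24c}+\|Pw^*\|$ of $w^*$. On the event above, $\|Pw^*\|\le10\sqrt c$. For small $c$, the total is less than $\tau/8=c_1/8$. Now apply the last display to the learner that outputs $(I-P^TP)\hat w$. □

## D Proof of Proposition 1

Choose $j$ uniformly from $\{1,\dots,n-1\}$. Let $g_n=1$, and draw $g_1,\dots,g_{n-1}$ independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. The data consist of three groups of equal size:

- examples $x=e_j$ with $y=1$;
- examples $x=g$ with $y=0$;
- examples $x=\xi/100$ with $y=0$, where $\xi$ ranges over $\{\pm1\}^n$.

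The 2-sparse model $w^\circ=e_j-g_je_n$ fits the first two groups exactly. The third group has mean squared loss $\|w\|^2/10^4$. By Khintchine's inequality, its mean absolute loss is at least $\|w\|/(100\sqrt2)$, and for $w^\circ$ it equals $1/100$. So for either loss and small $c$, the inequality $L(w)\le L(w^\circ)+c$ forces
$$|w_j-1|\le0.02,\qquad|\langle w,g\rangle|\le0.02,\qquad\|w\|\le2. \tag{10}$$

Fix the learner's randomness, and let $v$ be the projection of $e_j$ onto $\ker P\cap e_n^\perp$. If $c$ is small, then $\|v-e_j\|\le0.05$ with probability at least $0.99$. In that case (10) implies $\langle w,v\rangle\ge0.88$. Hence no $w$ satisfies (10) for both $g$ and $g+v/20$, although these two vectors give the learner the same input.

By the Fisher information bound, the laws of $g$ and $g+v/20$ are at total variation distance at most $\pi/40<0.08$. The learner therefore succeeds with probability at most $0.54+0.01$. Halving the labels makes $\|w^\circ\|\le1$ and changes only the constant $c$. □
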